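# Size and dissipation limits to stochastic classifiers read from their final state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluctuation-response inequalities allow the number of tasks of a kinetically controlled Markov jump classifier to grow as a power of its entropy production $\Sigma$. We determine how much of this growth is available when the output is a bounded function of the final state of an $n$-state device. The rates may follow any external protocol, whose own cost is not counted. For $N_p$ controls and fixed $n\ge3$, control range, barrier sensitivity, and margin, the optimal number of tasks is of order $(\ln\Sigma)^{(n-2)N_p}$. The upper bound follows from new response inequalities that involve neither the observation time nor the number of jumps. An explicit device attains this order while realizing every labeling of its inputs. To recover the known power law, a number of states of order $\ln\Sigma$ is necessary and sufficient. A second device, with at most $\log_2(\Sigma/\varepsilon)+7$ states, reaches the known thermodynamic response bound to relative accuracy $\varepsilon$.

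---

*Introduction—*Many small devices report their answer through the state in which they end. A charge sensor finds an electron on one of several quantum dots, or a protein is left in an active or an inactive conformation. Whatever such a device has learned about its control parameters must be held in its few states until the measurement. It is therefore unclear whether it can make good use of a large supply of free energy.

Stochastic thermodynamics relates dissipation to the accuracy of a computation [1,2] and to the response to changes of kinetic barriers [3,4]. Aslyamov and Esposito [5] used such response bounds to count the tasks accessible to one device. At fixed variance, their bound on the response grows as $\sqrt\Sigma$, and their bound on the number of tasks grows as $\Sigma^{N_p/2}$. Neither contains the number of states. Related finite-time inequalities can be saturated by suitably weighted time-integrated observables [6], but recording these observables requires a memory outside the device.

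Size is known to matter in steady state, where it limits sensitivity [7] and where network structure limits expressivity [8]. For time-dependent dynamics, the closest results concern the coin problem of complexity theory. There, a clocked machine with $n$ states reads $H$ tosses of a biased coin. Following Brody and Verbin [9], Steinberger [10] showed that the smallest detectable bias at fixed $n$ is of order $(\ln H)^{-(n-2)}$. Braverman, Garg, and Zamir [11] showed that a bias $H^{-c}$ can be detected with $O(\ln H)$ states for $c<1/3$, but requires polynomially many for $c>1/3$. These theorems count time steps. They give no bound in terms of dissipation, since a device can run arbitrarily long and jump arbitrarily often at bounded entropy production.

In this Letter, we find the joint limit set by size and dissipation for a final-state readout. At fixed size, the power law of Ref. [5] can be replaced by a power of $\ln\Sigma$, and an example shows that the exponent is optimal. A second example shows that, with logarithmically many states, even the constant in the response bound of Ref. [5] cannot be improved. The threshold $1/3$ of the coin problem thus disappears when the resource is entropy production.

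*Classifier with a final-state readout—*We use the framework of Ref. [5]. The state $Z_t$ is a Markov jump process on $n\ge2$ states joined by finitely many reversible channels, with rates

$$
W_{\pm e}(t;\boldsymbol\theta,\boldsymbol x)=\exp[-B_e\pm S_e/2]. \tag{1}
$$

The input $\boldsymbol x$ belongs to a finite set $X$. The $N_p$ controls $\boldsymbol\theta$ range over the Euclidean ball $\Theta$ of radius $\Delta\theta>0$ about the origin. The rates are continuously differentiable in $\boldsymbol\theta$, and they and their gradients are bounded and piecewise continuous in time. The preparation and the duration $T$ do not depend on $\boldsymbol\theta$ or $\boldsymbol x$. Control is *kinetic* if the $S_e$ do not depend on $\boldsymbol\theta$, and we write $U_B\equiv\sup\|\nabla_{\boldsymbol\theta}B_e\|_2$.

Let $j_e$ be the probability flux along the directed edge $e$, with current $J_e=j_e-j_{-e}$ and traffic $a_e=j_e+j_{-e}$. The entropy production is

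$$
\Sigma=\int_0^T\!dt\sum_{e>0}J_e\ln\frac{j_e}{j_{-e}}\ \ge\ 2\int_0^T\!dt\sum_{e>0}\frac{J_e^2}{a_e}. \tag{2}
$$

As in Ref. [5], it excludes the apparatus that generates the protocol.

We consider observables $g(Z_T)$, with mean output $q=\mathbb E[g(Z_T)]$ and dynamical variance $V=\mathbb E[\operatorname{Var}(g(Z_T)\mid Z_0)]$. A *task* is a labeling $y:X\to\{\pm1\}$. It is *attainable* at threshold $\eta$ and margin $\gamma$ if one control setting gives $y(\boldsymbol x)(q-\eta)\ge\gamma$ for all inputs. We denote the number of attainable tasks by $N_{\rm tasks}$. The *capacity* $C$ is the largest number of inputs on which all labelings are attainable.

The subscript "max" denotes a supremum over $\Theta$ and $X$, and $K_{\max}\equiv\sup\|\nabla_{\boldsymbol\theta}q\|_2$. For kinetic control, Ref. [5] proves

$$
N_{\rm tasks}\le\Big(1+\frac{\Delta\theta K_{\max}}{\gamma}\Big)^{N_p}, \tag{3}
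$$

$$
K_{\max}\le U_B\sqrt{V_{\max}\Sigma_{\max}/2}. \tag{4}
$$

To compare devices, we call one *admissible at budget* $\bar\Sigma$ if its control is kinetic, $U_B\le1$, $0\le g\le1$, and $\Sigma_{\max}\le\bar\Sigma$. Then $V_{\max}\le1/4$, and Eq. (4) gives $K_{\max}^2\le\bar\Sigma/8$. For these devices we take $\eta=1/2$ and $0<\gamma<1/2$.

*Main results for kinetic control—*Set $d\equiv n-2$. The first result is a family of response inequalities. For every final-state observable, at every setting and input, and for every $s\ge2$,

$$
\|\nabla_{\boldsymbol\theta}q\|_2\le 8\,(6s)^{d}\,U_B\sqrt V\,(\Sigma/2)^{1/s}. \tag{5}
$$

One can therefore lower the exponent of $\Sigma$ at will, paying a factor $6s$ for each state beyond the second.

For $n=2$, the limit $s\to\infty$ gives $\|\nabla_{\boldsymbol\theta}q\|_2\le8U_B\sqrt V$. The bounded response found for one switch in Ref. [5] thus holds for all two-state protocols. It fails from three states on. Let $K^*$ be the supremum of $K_{\max}$ over admissible $n$-state devices with one control $\theta\in[-1,1]$. For all $d\ge1$ and $\ln\bar\Sigma\ge17d$,

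$$
\frac14\Big(\frac{\ln\bar\Sigma}{17\,d}\Big)^{d}\le K^*\le4\Big(\frac{17\ln\bar\Sigma}{d}\Big)^{d}. \tag{6}
$$

The second result gives the largest task count $N^*_{\rm tasks}$ and the largest capacity $C^*$ among admissible $n$-state devices. For fixed $n\ge3$, $N_p$, $\Delta\theta$, and $\gamma$, as $\bar\Sigma\to\infty$,

$$
N^*_{\rm tasks}\asymp(\ln\bar\Sigma)^{dN_p},\qquad C^*=dN_p\log_2\ln\bar\Sigma+O(1), \tag{7}
$$

where $\asymp$ means equality up to factors independent of $\bar\Sigma$. At fixed size, the entropy production needed for capacity $C$ is therefore doubly exponential in $C$. Equations (3) and (4) require only a single exponential.

The third result identifies the size at which Eq. (4) becomes sharp. For every $\bar\Sigma\ge1$ and $0<\varepsilon<1$, there is an admissible device with

$$
n\le\log_2(\bar\Sigma/\varepsilon)+7,\qquad K_{\max}^2\ge(1-\varepsilon)\,\bar\Sigma/8. \tag{8}
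$$

At fixed $N_p$, $\Delta\theta$, $\gamma$, and $\varepsilon$, such devices also reach $N_{\rm tasks}\asymp\bar\Sigma^{N_p/2}$. Conversely, every admissible device with $K_{\max}\ge c\sqrt{\bar\Sigma}$ has

$$
n\ge2+\frac{0.4\ln\bar\Sigma+\ln(c/4)}{\ln60}. \tag{9}
$$

By Eq. (3), any family with $N_{\rm tasks}\asymp\bar\Sigma^{N_p/2}$ meets this hypothesis at large $\bar\Sigma$ for some fixed $c>0$.

We first derive the upper bounds and then construct the two devices.

*Response of an $n$-state device—*Let $\varphi_e(t)$ be the change of $\mathbb E[g(Z_T)\mid Z_t]$ caused by a jump along $e$, so that $\varphi_{-e}=-\varphi_e$. The response identity [5,6] is

$$
\nabla_{\boldsymbol\theta}q=\int_0^T\!dt\sum_ej_e\varphi_e\nabla_{\boldsymbol\theta}\ln W_e, \tag{10}
$$

where the sum includes both orientations. Equation (4) follows by applying the Cauchy–Schwarz inequality. We replace that step by an inequality that depends on the number of states. For any bounded, piecewise continuous edge weights $\psi_e(t)$ and any $s\ge2$,

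$$
\Big|\int_0^T\!dt\sum_ej_e\varphi_e\psi_e\Big|\le8(6s)^{d}\sqrt V\,\Big(\int_0^T\!dt\sum_ej_e|\psi_e|^s\Big)^{1/s}. \tag{11}
$$

The proof is in Appendix A. It borrows from Refs. [9,10] the idea of fixing a random part of the noise, which merges trajectories and removes one state. The new step is a moment estimate for the stretches between merges, weighted by the actual occupation probabilities. This estimate removes all dependence on the duration.

For kinetic control and a unit vector $\boldsymbol v$, choose $\psi_e=-(J_e/a_e)\,\boldsymbol v\cdot\nabla_{\boldsymbol\theta}B_e$. Both $\psi_e$ and $\varphi_e$ are antisymmetric, so

$$
\sum_ej_e\varphi_e\psi_e=-\sum_{e>0}J_e\varphi_e\,\boldsymbol v\cdot\nabla_{\boldsymbol\theta}B_e .
$$

By Eq. (10), this integrates to $\boldsymbol v\cdot\nabla_{\boldsymbol\theta}q$. Since $|J_e|\le a_e$, we also have $\sum_ej_e|\psi_e|^s\le U_B^s\sum_{e>0}J_e^2/a_e$. Equations (2) and (11) now give Eq. (5).

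Taking $s=(\ln\bar\Sigma)/d$ and using $6\mathrm e<17$ gives the upper bound in Eq. (6), for any $N_p$ and $\Delta\theta$. Equation (3) then gives the upper bounds in Eq. (7). Taking $s=10$ gives Eq. (9).

*Arbitrary control and other readouts—*Equation (11) does not assume kinetic control. Let $U=\sup\|\nabla_{\boldsymbol\theta}\ln W_e\|_2$, and let $I=\int dt\sum_ej_e(\nabla_{\boldsymbol\theta}\ln W_e)(\nabla_{\boldsymbol\theta}\ln W_e)^\intercal$ be the trajectory Fisher information. The choice $\psi_e=\boldsymbol v\cdot\nabla_{\boldsymbol\theta}\ln W_e$ yields

$$
\|\nabla_{\boldsymbol\theta}q\|_2\le8(6s)^d\sqrt V\,\big(U^{s-2}\|I\|_{\rm op}\big)^{1/s}. \tag{12}
$$

The restriction to a final-state readout, however, cannot be dropped. Take two uniformly prepared states joined by channels with $W_{\pm1}=\mathrm e^{\theta\pm f/2}$ and $W_{\pm2}=\mathrm e^{\theta\mp f/2}$. The difference of their net jump counts is a biased random walk, with

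$$
q=\partial_\theta q=2T\mathrm e^\theta\sinh(f/2),\qquad V=2T\mathrm e^\theta\cosh(f/2),\qquad \Sigma=fq.
$$

Hence $2(\partial_\theta q)^2/(V\Sigma)=(2/f)\tanh(f/2)$ for all $T$. The square-root law survives because the counter provides unlimited memory.

*Application: a nested comparator—*Our first device adapts the AND–OR amplification of Refs. [12,13], which also underlies the constructions for the coin problem. It has output states $0,1$ and auxiliary states $\mathsf c_1,\dots,\mathsf c_d$. It starts in state $0$, and $g$ is the indicator of state $1$. Each pair of states is joined by one uncontrolled channel and one channel per control. The protocol opens one channel at a time.

We describe the device with two ideal operations, which Appendix B implements with finite reversible rates. A *transfer* $\mathsf a\to\mathsf b$ moves all probability from $\mathsf a$ to $\mathsf b$. A *decay* $\mathsf a\to\mathsf b$ moves the fraction

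$$
\pi_0=1-\exp(-w\,\mathrm e^{u_0}),\qquad u_0=(-1)^d(\theta_i-\vartheta). \tag{13}
$$

Here $\theta_i$ is the control being read, $\vartheta$ is a reference value set by the protocol, and $w$ is chosen below.

Let $R_0(\mathsf a\to\mathsf b)$ be a decay. For $\mathsf a,\mathsf b\notin\{\mathsf c_1,\dots,\mathsf c_k\}$, the routine $R_k(\mathsf a\to\mathsf b)$ has three stages:

1. Transfer $\mathsf a\to\mathsf c_k$.
2. Run $R_{k-1}(\mathsf c_k\to\mathsf a)$ $m$ times.
3. Transfer $\mathsf c_k\to\mathsf b$.

By induction, if $\mathsf c_1,\dots,\mathsf c_k$ start empty, they also end empty. The only net effect is to move the fraction $\pi_k=(1-\pi_{k-1})^m$ from $\mathsf a$ to $\mathsf b$.

Let $\pi_*\in(0,1)$ be the fixed point of this recursion, and set $w=-\ln(1-\pi_*)$ and $L=mw=-\ln\pi_*$. Since $w\ge\pi_*$, we have $L\mathrm e^L\ge m$ and hence $L\ge\frac12\ln m$. We take $m\ge55$, so that $L\ge2$ and $w\le0.15$.

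A *comparator* repeats $R_d$ between the output states $\lceil0.55/w\rceil\le m$ times. Appendix B shows that it moves the fraction

$$
P=1-\exp(-\kappa\,\mathrm e^{u_d}),\qquad 0.55\le\kappa\le0.7, \tag{14}
$$

where $u_d$ has the sign of $\theta_i-\vartheta$ and

$$
|u_d|\ge\min\{G\,|\theta_i-\vartheta|,\ L/2\},\qquad G\equiv(L/2)^d. \tag{15}
$$

Each auxiliary state thus multiplies the gain by at least $\frac14\ln m$, while the entropy production stays polynomial in $m$. One comparator gives the lower bound in Eq. (6).

To store labels, we run comparators in increasing order of $\vartheta$ and choose the direction of each one freely. With high probability, the last comparator with $\vartheta<\theta_i$ determines the final state. This reads any binary function of about $G$ values of $\theta_i$ without additional states, and gives the lower bounds in Eq. (7).

*Application: a nearly lossless amplifier—*Our second device must avoid wasting dissipation when it reuses a state. It also has two operations. A *pool* redistributes the total probability of two states in prescribed proportions, and includes transfers as a special case. A *toss* redistributes it in proportions $(1\mp b_0)/2$, with bias

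$$
b_0=\beta\tanh(\theta/2),\qquad0<\beta<1. \tag{16}
$$

Appendix C shows that a kinetic device with $U_B=1$ can implement any finite sequence of these operations with

$$
\Sigma\le\sigma\,\mathcal N,\qquad\sigma\equiv\frac{\beta^2}{2(1-\beta^2)}. \tag{17}
$$

Here $\mathcal N$ is the expected number of tosses during which the system occupies the pair being tossed. The errors in $q$ and in Eq. (17) can be made arbitrarily small, uniformly for $\theta$ in a bounded interval.

We define a routine $A_r(\mathsf c;\mathsf a,\mathsf b)$ that empties $\mathsf c$ into $\mathsf a$ and $\mathsf b$, with bias $b_r$ toward $\mathsf b$. It uses $2r+1$ auxiliary states, which start and end empty, and it moves no other probability. The routine $A_0$ tosses $\mathsf c$ against an auxiliary state $\mathsf c'$, and then transfers $\mathsf c\to\mathsf a$ and $\mathsf c'\to\mathsf b$. The routine $A_{r+1}$ uses two further states $\mathsf a',\mathsf b'$ and repeats the round

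$$
A_r(\mathsf c;\mathsf a',\mathsf b'),\qquad A_r(\mathsf a';\mathsf a,\mathsf c),\qquad A_r(\mathsf b';\mathsf c,\mathsf b). \tag{18}
$$

After a fixed large number of rounds, it transfers what remains in $\mathsf c$ to $\mathsf a$.

A system that starts a round in $\mathsf c$ takes part in exactly two of the three calls. It reaches $\mathsf a$ or $\mathsf b$ if their outcomes agree, and otherwise returns to $\mathsf c$. This is Wald's sequential test [14] with boundaries $\pm2$. The outcomes agree with probability $(1+b_r^2)/2\ge1/2$, so the system takes part in at most four calls on average. Thus $\mathcal N\le4^r$ for $A_r$, at every $\theta$.

As the number of rounds grows, the biases converge uniformly to the solution of $b_{r+1}=2b_r/(1+b_r^2)$, which doubles $\operatorname{artanh}b_r$. We start in $\mathsf c$ and read the indicator of $\mathsf b$. With $n=2r+4$ states, and up to arbitrarily small uniform errors, we obtain

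$$
q=\frac12+\frac12\tanh\!\big[2^r\operatorname{artanh}\big(\beta\tanh\tfrac\theta2\big)\big],\qquad\Sigma_{\max}\le4^r\sigma. \tag{19}
$$

The squared slope of this output at $\theta=0$ is $4^r\beta^2/16=(1-\beta^2)\,4^r\sigma/8$. It falls short of the limit set by Eq. (4) only by the factor $1-\beta^2$. Choosing $r$ and $\beta$ as in Appendix C gives Eq. (8).

*Conclusions—*Under kinetic control and with a bounded final-state readout, a device of fixed size converts dissipation into tasks only polylogarithmically. Each state beyond the second supplies one power of $\ln\Sigma$ per control. The square-root response law requires a number of states of order $\ln\Sigma$, and that many states suffice to approach its constant.

We have not determined the prefactor in Eq. (7), or the best coefficient of $\ln\bar\Sigma$ between Eqs. (8) and (9). Both constructions use long, externally timed protocols. The upper bounds also hold for time-independent rates, but we do not claim that they are sharp there.

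# End Matter

## Appendix A: Response bounds from merging trajectories

*A discrete inequality—*Let $Z_0,\dots,Z_H$ be a finite Markov chain with time-dependent transition probabilities. We say that it has *width* $n$ if $Z_0$ is deterministic and each of $Z_1,\dots,Z_{H-1}$ takes at most $n$ values. The last state is unrestricted.

Let $F$ be a function of $Z_H$. Let $\xi_t$ be a function of $(Z_{t-1},Z_t)$ with $\mathbb E[\xi_t\mid Z_{t-1}]=0$, and write $\|\xi\|_s=(\sum_t\mathbb E|\xi_t|^s)^{1/s}$. We prove by induction on $n\ge2$ that, for $s\ge2$,

$$
\Big|\mathbb E\Big[F\sum_t\xi_t\Big]\Big|\le\Phi_n\sqrt{\mathbb EF^2}\;\|\xi\|_s,\qquad\Phi_n\equiv8(6s)^{n-2}. \tag{A1}
$$

*Two states—*Let $M_t=\mathbb E[F\mid Z_t]-\mathbb EF$ and $\Delta_t=M_t-M_{t-1}$. Let $v=\operatorname{Var}F$, which we may assume positive. Then $\mathbb E[F\xi_t]=\mathbb E[\Delta_t\xi_t]$ and $\|\Delta\|_2=\sqrt v$.

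For $t<H$, the martingale takes only the values $M_t^-\le0\le M_t^+$. By the martingale property, $M_t^+$ is nondecreasing and $M_t^-$ is nonincreasing. On the event $M_{t-1}=M^+_{t-1}$, the increment has mean zero and is positive only if $M_t=M_t^+$. Hence

$$
\mathbb E\big[|\Delta_t|;\,M_{t-1}=M^+_{t-1}\big]\le2(M_t^+-M_{t-1}^+)\,\mathbb P(M_t=M_t^+).
$$

Cantelli's inequality bounds the last probability by $v/[v+(M_t^+)^2]$. The sum over $t<H$ is therefore at most $2\int_0^\infty v\,dz/(v+z^2)=\pi\sqrt v$.

The same bound holds for $M^-$, and the last step contributes at most $\sqrt v$. Thus $\|\Delta\|_1\le(2\pi+1)\sqrt v<8\sqrt v$. Interpolating between the exponents $1$ and $2$ gives $\|\Delta\|_{s/(s-1)}\le8\sqrt v$. Hölder's inequality then proves Eq. (A1) for $n=2$.

*Merging steps—*Let $n\ge3$, and normalize $\|\xi\|_s=1$. Label the states at each time $t<H$ by $1,\dots,n$, adding unused states with arbitrary transitions if necessary. Using quantile functions, write $Z_t=f_t(Z_{t-1},\omega_t)$, where the $\omega_t$ are independent and uniform on $(0,1)$ and each $f_t(i,\cdot)$ is nondecreasing.

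For $t<H$, at most one permutation occurs among the maps $f_t(\cdot,\omega)$. Indeed, any two of these maps are ordered pointwise, and all permutations have the same sum of values. We say that step $t$ *merges* if its map is not a permutation. By convention, step $H$ always merges.

Let $c_t$ be the probability that step $t$ merges. If $c_t=0$, the step is deterministic and $\xi_t=0$, so we omit it from the sums below. Define $\lambda_t=1$ if the step merges, and $\lambda_t=\min\{1,c_t/(1-c_t)\}$ otherwise. Then

$$
\mathbb E\lambda_t\le2c_t,\qquad\mathbb E\big[|\xi_t|^s\lambda_t^{1-s}\big]\le2\,\mathbb E|\xi_t|^s. \tag{A2}
$$

The first inequality is immediate, and so is the second when $c_t\ge1/2$.

For $c_t<1/2$, condition on $Z_{t-1}=i$. In the absence of a merge, $\xi_t$ equals a constant $\xi^0$. Centering and Hölder's inequality give

$$
(1-c_t)|\xi^0|\le c_t^{1-1/s}\,\mathbb E_i\big[|\xi_t|^s;\text{merge}\big]^{1/s}.
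$$

The contribution of the nonmerging event to the second expression in Eq. (A2) is $(1-c_t)^s|\xi^0|^sc_t^{1-s}$. It is therefore at most $\mathbb E_i[|\xi_t|^s;\text{merge}]$, which proves the claim.

*Removing one state—*Draw independent fair bits $h_t\in\{0,1\}$. Let $\mathcal R$ consist of all these bits and of those $\omega_t$ with $h_t=0$. Call $t$ a *cut* if $h_t=0$ and step $t$ merges. Divide $1,\dots,H$ into consecutive blocks, ending one at each cut and at $H$. For a block $\mathcal B$, set $\Xi_{\mathcal B}=\sum_{t\in\mathcal B}h_t\xi_t$. Since the bits are independent of the chain,

$$
\mathbb E\Big[F\sum_t\xi_t\Big]=2\,\mathbb E\Big[F\sum_{\mathcal B}\Xi_{\mathcal B}\Big]. \tag{A3}
$$

Condition on $\mathcal R$. The blocks are now fixed, and the $\omega_t$ with $h_t=1$ remain independent and uniform. The initial state and the states at the ends of the blocks form a Markov chain. It has width $n-1$, because the state at a cut $t<H$ lies in the image of a fixed map that is not a permutation.

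Each $\xi_t$ with $h_t=1$ is still centered given the past. Thus $\Xi_{\mathcal B}$ is centered given the state that enters its block. Replace $\Xi_{\mathcal B}$ by its conditional mean given the entering and final states of the block. By the Markov property, this leaves its correlation with $F$ unchanged. By Jensen's inequality, it does not increase its $s$th absolute moment. The induction hypothesis therefore gives

$$
\Big|\mathbb E\Big[F\sum_{\mathcal B}\Xi_{\mathcal B}\,\Big|\,\mathcal R\Big]\Big|\le\Phi_{n-1}\,\mathbb E[F^2\mid\mathcal R]^{1/2}\;\mathbb E\Big[\sum_{\mathcal B}|\Xi_{\mathcal B}|^s\,\Big|\,\mathcal R\Big]^{1/s}.
$$

We average over $\mathcal R$, using the Cauchy–Schwarz inequality and the concavity of $z^{2/s}$. With $y_t=h_t|\xi_t|$, this gives

$$
\Big|\mathbb E\Big[F\sum_t\xi_t\Big]\Big|\le2\Phi_{n-1}\sqrt{\mathbb EF^2}\;\rho,\qquad\rho^s\equiv\mathbb E\sum_{\mathcal B}\Big(\sum_{t\in\mathcal B}y_t\Big)^s. \tag{A4}
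$$

*Block estimate—*It remains to show that $\rho\le3s$. We argue as in the classical proof of Hardy's inequality.

Let $Y_t$ be the sum of $y_{t'}$ over the steps $t'<t$ in the block containing $t$. It depends only on earlier steps, so it is independent of $(h_t,\omega_t)$. Step $t$ is a cut with probability $c_t/2$, and it then closes a block whose sum is $Y_t$. Hence $\sum_tc_t\,\mathbb EY_t^s\le2\rho^s$. Together with Eq. (A2) and $\lambda_t\le1$, this yields

$$
\sum_t\mathbb E[h_t\lambda_tY_t^s]\le2\rho^s,\qquad\sum_t\mathbb E[\lambda_ty_t^s]\le1,\qquad\sum_t\mathbb E[y_t^s\lambda_t^{1-s}]\le1. \tag{A5}
$$

We telescope within each block, and then apply the Hölder and Minkowski inequalities:

$$
\begin{aligned}
\rho^s&=\sum_t\mathbb E\big[(Y_t+y_t)^s-Y_t^s\big]\le s\sum_t\mathbb E\big[y_t(Y_t+y_t)^{s-1}\big]\\
&\le s\Big(\sum_t\mathbb E[y_t^s\lambda_t^{1-s}]\Big)^{1/s}\Big(\sum_t\mathbb E[h_t\lambda_t(Y_t+y_t)^s]\Big)^{1-1/s}\\
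&\le s\,(2^{1/s}\rho+1)^{s-1}.
\end{aligned} \tag{A6}
$$

The number $\rho$ is finite. If $\rho>3s$, Eq. (A6) would give $\rho\le2s(1+1/\rho)^{s-1}\le2\mathrm e^{1/3}s<3s$, a contradiction. Thus $\rho\le3s$, and Eq. (A4) completes the proof of Eq. (A1).

*Continuous time—*First fix the initial state, and sample the jump process at intervals $T/H$. For $i\ne i'$, let $\bar\psi_{ii'}$ be the rate-weighted average of $\psi_e$ over the channels from $i$ to $i'$. Set it to zero if there is no such channel or if $i=i'$. Let $\zeta_t=\bar\psi_{Z_{t-1}Z_t}$, evaluated at the start of the step. Take $\xi_t=\zeta_t-\mathbb E[\zeta_t\mid Z_{t-1}]$, and let $F$ be the centered observable.

The subtracted term is $O(1/H)$, and the probability of two jumps in one step is $O(1/H^2)$. As $H\to\infty$, we therefore have

$$
\mathbb E\Big[F\sum_t\xi_t\Big]=\sum_t\mathbb E[\Delta_t\zeta_t]\to\int_0^T\!dt\sum_ej_e\varphi_e\psi_e,
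$$

$$
\limsup\|\xi\|_s^s\le\int_0^T\!dt\sum_ej_e|\psi_e|^s,
$$

where the second line uses Jensen's inequality for parallel channels. This proves Eq. (11) for a fixed initial state. Averaging over the preparation, as we did over $\mathcal R$, proves it in general.

## Appendix B: Bounds for the nested comparator

*Gain—*Define $u_k$ by $1-\pi_k=\exp(-w\mathrm e^{u_k})$. The recursion becomes

$$
\ln(\pi_k/\pi_*)=L(1-\mathrm e^{u_{k-1}}).
$$

Since $-\ln(1-\pi)/\pi$ increases with $\pi$, the quantity $u_k$ has the sign of $\ln(\pi_k/\pi_*)$ and at least its magnitude. The signs of the $u_k$ therefore alternate, and

$$
|u_k|\ge L(1-\mathrm e^{-|u_{k-1}|})\ge\tfrac L2\min\{|u_{k-1}|,1\}. \tag{B1}
$$

Iterating with $L\ge2$ proves Eq. (15). Equation (14) holds with $\kappa=w\lceil0.55/w\rceil$.

The number of operations in $R_k$ obeys $N_k=mN_{k-1}+2$ with $N_0=1$, so $N_k\le2m^k$. A comparator thus has at most $2m^{d+1}$ operations.

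*Reversible rates—*Consider a protocol with at most $N_{\rm op}$ operations, each of unit duration. Fix a tolerance $\delta$, and set $\ell=\ln(N_{\rm op}/\delta)$. Give transfers the forward rate $\ell$ and decays the forward rate $w\mathrm e^{u_0}$. In both uses below, the latter is at most $\ell$ throughout $\Theta$.

Set each reverse rate to $\delta/(N_{\rm op}\ell)$ times its forward rate. These ratios do not depend on the controls, so the control is kinetic with $U_B=1$. The probability that some transfer fails is at most $N_{\rm op}\mathrm e^{-\ell}=\delta$. The probability of a reverse jump is also at most $\delta$. Thus $q$ differs from its ideal value by at most $2\delta$.

The entropy production is the change in Shannon entropy plus $\int dt\sum_{e>0}J_eS_e$. Hence

$$
\Sigma_{\max}\le\ln n+N_{\rm op}\ell\ln\frac{N_{\rm op}\ell}{\delta}\le\ln n+2N_{\rm op}\ell^2. \tag{B2}
$$

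To put the closed channels in the form of Eq. (1), give them $S_e=0$ and a high finite barrier. As this barrier grows, $q$ and both contributions to $\Sigma$ converge uniformly. The strict inequalities below are therefore preserved.

*Response—*Use one comparator $0\to1$ with $\vartheta=0$, $\delta=0.01$, and $N_{\rm op}=2m^{d+1}\ge6050$. Equations (14) and (15) give $P>0.77$ at $\theta=1/G$ and $P<0.23$ at $\theta=-1/G$. The physical outputs at these two settings differ by more than $1/2$, so $K_{\max}\ge G/4$.

For these parameters, $\ln n\le N_{\rm op}$ and $2\ell^2+1<N_{\rm op}/4$. Equation (B2) then gives $\Sigma_{\max}<m^{2d+2}\le m^{4d}$.

If $\ln\bar\Sigma\ge17d$, take $m=\lfloor\bar\Sigma^{1/(4d)}\rfloor\ge70$. Then

$$
\frac L2\ge\frac{\ln m}4\ge\frac{\ln\bar\Sigma}{16d}-\frac14\ln\frac{71}{70}\ge\frac{\ln\bar\Sigma}{17d}.
$$

This proves the lower bound in Eq. (6).

*Tasks and capacity—*Fix $\alpha>0$, and let $m$ be large. Let $N_g=2^\nu$ be the largest power of two with $N_g\alpha/G\le\Delta\theta/\sqrt{N_p}$, so that $N_g\asymp G$. Each control takes one of the values

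$$
\theta^{(j)}=(2j+1-N_g)\,\alpha/G,\qquad j=0,\dots,N_g-1.
$$

All resulting settings lie in $\Theta$.

The inputs are the pairs $(i,l)$ with $1\le i\le N_p$ and $1\le l\le\nu$. On input $(i,l)$, the protocol runs comparators $j=0,\dots,N_g-1$ in order on control $\theta_i$. Comparator $j$ has reference value $\vartheta=\theta^{(j)}-\alpha/G$, and its target state is the $l$th binary digit of $j$.

Suppose that $\theta_i=\theta^{(j)}$ and $L\ge2\alpha$. After comparator $j$, the state differs from that digit with probability at most $\exp(-0.55\mathrm e^\alpha)$. For $k\ge1$, comparator $j+k$ changes the state with probability at most $0.7(\mathrm e^{-(2k-1)\alpha}+\mathrm e^{-L/2})$. The final error probability is therefore at most

$$
\exp(-0.55\,\mathrm e^\alpha)+\frac{0.35}{\sinh\alpha}+0.7N_g\mathrm e^{-L/2}+2\delta. \tag{B3}
$$

Since $N_g=O(L^d)$, the third term vanishes as $m\to\infty$. We fix $\alpha$ and $\delta$, depending only on $\gamma$, so that Eq. (B3) is below $1/2-\gamma$ for all large $m$.

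The digits can be chosen freely, so all $N_g^{N_p}$ labelings of the $\nu N_p$ inputs are attainable. Since $L\le m$, we may take $N_{\rm op}=2N_gm^{d+1}=O(m^{2d+1})$. Equation (B2) then gives $\Sigma_{\max}<m^{2d+2}$ for large $m$. The choice $m=\lfloor\bar\Sigma^{1/(2d+2)}\rfloor$ makes $N_g$ at least a constant times $(\ln\bar\Sigma)^d$. This completes the proof of Eq. (7).

## Appendix C: Bounds for the amplifier

Each operation opens one channel, with rates $k\chi(t)$ and $k[1-\chi(t)]$. Let $\mu$ be the total probability of its two states, and let $z$ be the fraction in the second state. Then

$$
\dot z=k(\chi-z),\qquad\dot\Sigma=\mu k(\chi-z)\Big[\ln\frac\chi{1-\chi}-\ln\frac z{1-z}\Big]. \tag{C1}
$$

The function $\chi$ will never depend on $\theta$, so the control is kinetic.

We first replace the pool targets $0$ and $1$ by $\delta$ and $1-\delta$, and place initial probability $\delta$ on every state other than the starting one. All probabilities in the ideal sequence of operations are then positive. Let $\mathcal D$ be the relative entropy of its distribution at $\theta$ with respect to its distribution at $\theta=0$. Let $z^0$ be the value of $z$ at $\theta=0$, and let $D(z\|z')$ denote the binary relative entropy. By the chain rule, an operation changes $\mathcal D$ by $\mu$ times the change in $D(z\|z^0)$.

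*Pools—*Hold $\chi$ at the incoming value of $z^0$ for unit time. Then move it linearly to the target in unit time, using a control-independent rate $k$ throughout.

As $k\to\infty$, the first stage produces entropy $\mu D(z\|z^0)$. In the second stage $\chi-z=O(1/k)$, so it produces $O(1/k)$. The final fraction is the same for every $\theta$. In the limit, a pool therefore produces exactly the amount by which it lowers $\mathcal D$. This is the mismatch cost of Ref. [15]; quasistatic implementations with auxiliary states are studied in Ref. [16].

*Tosses—*First pool to $z=(1-\beta)/2$. Then apply a pulse with

$$
k=\mathrm e^\theta,\qquad\chi(t)=\frac{1-\beta}2+\beta\mathrm e^t,\qquad-\tau\le t\le0.
$$

Equation (C1) gives

$$
\chi-z=\frac\beta{1+k}\big[\mathrm e^t+k\,\mathrm e^{-\tau-k(t+\tau)}\big]. \tag{C2}
$$

As $\tau\to\infty$, the final fraction tends to $(1+b_0)/2$, as required.

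Both $\chi$ and $z$ stay between $(1-\beta)/2$ and $(1+\beta)/2$. On this interval, the derivative of $\ln[z/(1-z)]$ is at most $4/(1-\beta^2)$. The limiting entropy production of the pulse is thus at most

$$
\frac{4\mu}{1-\beta^2}\,\frac{k\beta^2}{2(1+k)^2}=\mu\sigma\operatorname{sech}^2(\theta/2). \tag{C3}
$$

By the same derivative bound and Taylor's theorem, the pulse raises $\mathcal D$ by

$$
\mu\,D\Big(\frac{1+b_0}2\,\Big\|\,\frac12\Big)\le\mu\sigma\tanh^2(\theta/2). \tag{C4}
$$

*Total entropy production—*The relative entropy $\mathcal D$ starts at zero and is never negative. The total cost of all pools is therefore at most the sum of the increases in Eq. (C4). Adding Eq. (C3) and using $\operatorname{sech}^2+\tanh^2=1$ gives

$$
\Sigma\le\sigma\sum_{\rm tosses}\mu .
$$

There are finitely many operations. At fixed $\delta$, the limits of fast pools and long pulses are therefore uniform for bounded $\theta$. We then let $\delta\to0$, so that the output tends uniformly to its ideal value and $\sum\mu$ tends uniformly to $\mathcal N$. Closed channels are treated as in Appendix B. This proves Eq. (17).

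*Choice of parameters—*Let $r$ be the smallest integer with $4^r\ge2\bar\Sigma/\varepsilon$. Then $n=2r+4\le\log_2(\bar\Sigma/\varepsilon)+7$.

Choose $\Sigma'$ with $(1-\varepsilon^2)\bar\Sigma<\Sigma'<\bar\Sigma$, and fix $\beta$ by $4^r\sigma=\Sigma'$. Then $\beta^2/(1-\beta^2)\le\varepsilon$. The squared slope in Eq. (19) at $\theta=0$ is therefore at least

$$
\frac{\Sigma'}{8(1+\varepsilon)}>(1-\varepsilon)\frac{\bar\Sigma}8 .
$$

Some secant of the output in Eq. (19) satisfies the same strict inequality. Any sufficiently accurate finite implementation preserves it and has $\Sigma_{\max}\le\bar\Sigma$. The mean value theorem then gives Eq. (8).

To count tasks, let the input $(i,\vartheta)$ run the amplifier with $\theta$ replaced by $\theta_i-\vartheta$. Since $2^r\beta\asymp\sqrt{\bar\Sigma}$, there is a constant $c_\gamma$ such that, for large $\bar\Sigma$, Eq. (19) exceeds the margin whenever $|\theta_i-\vartheta|\ge c_\gamma\bar\Sigma^{-1/2}$.

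Place the settings on a cubic grid of spacing $2c_\gamma\bar\Sigma^{-1/2}$ in the cube inscribed in $\Theta$. Place the values $\vartheta$ midway between adjacent grid coordinates. Every setting then meets the margin on every input, and different settings give different labelings. Together with Eqs. (3) and (4), this proves $N_{\rm tasks}\asymp\bar\Sigma^{N_p/2}$.
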